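# Blind Statistical Compressive Sensing of Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical compressive sensing decodes signals with a Gaussian mixture model which, in practice, is learned from the compressed measurements themselves. The cost of this learning step is determined here, with no separation or genericity assumption. Let the mixture have $J$ components in dimension $N$, and let each signal receive $M$ measurements. Random subsampling identifies every such mixture if and only if $M\ge\min(N,2\lfloor\log_2J\rfloor+2)$. When the covariance eigenvalues lie in $[1,K]$, compression retains a fraction at least $c_J(M/KN)^{4J-2}$ of the squared total variation between any two mixtures, and this is sharp. One Gaussian measurement, or $O(\log J)$ pixels, per signal suffices for this bound. For overlapping components, the minimax number of signals needed for small error $\varepsilon$ is $\big(N^2(N/M)^{2J}+(N/M)^{4J-2}\big)/\varepsilon^2$, up to powers of $\log(1/\varepsilon)$.

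**Keywords:** Compressive sensing, Gaussian mixture models, identifiability, minimax rates

## 1. Introduction

Statistical compressive sensing (SCS), introduced by Yu and Sapiro [1], acquires signals $x_1,\dots,x_n\in\mathbb R^N$ drawn independently from a distribution $P$. Each signal has its own random matrix $\Phi_i\in\mathbb R^{M\times N}$, $M\le N$, and the decoder receives the pairs $(\Phi_i,\Phi_ix_i)$.

The bounds in [1], like the later ones in [3,4], assume that $P$ is known or already approximated. The experiments in [1] instead fit a Gaussian mixture model (GMM) to the measurements alone, as does [2]. We call this *blind SCS*. It raises two questions: how many measurements must each signal receive, and how many signals are needed?

Without compression, about $JN^2/\varepsilon^2$ signals are needed to learn a $J$-component GMM in total variation [6]. For the covariance of one Gaussian, compression multiplies the sample size by $(N/M)^2$ [5]. Work on mixtures with missing entries treats clustering under separation [7] and mixtures of low-rank matrices [8]. To our knowledge, no sharp answer to either question was known for general GMMs, even with $J=2$.

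Section 2 gives the exact number of pixels needed for identifiability (Theorem 1). Section 3 shows that $4J-2$ moments determine the total variation between overlapping mixtures up to a dimension-free constant (Theorem 2). It then deduces the sharp loss under compression for all mixtures (Theorem 3). Section 4 obtains the minimax sample size for overlapping components (Theorem 4). In high dimension, the factor $(N/M)^2$ becomes $(N/M)^{2J}$.

These are statistical results. The estimators are not computationally efficient, and the dependence of the constants on $J$ is not made explicit.

We use two ensembles from [1]. *Random subsampling* keeps a uniformly random set $S$ of $M$ coordinates. *Gaussian sensing* uses a matrix $G$ with independent standard entries. It is equivalent to $\Phi=(GG^T)^{-1/2}G$, which has orthonormal rows and is independent of $GG^T$. Put $\beta=M/N$.

A $J$-*mixture* is a GMM with at most $J$ components. The image of a signed measure $\nu$ under $\Phi$ is $\Phi\nu$, and its total variation norm is $\|\nu\|_1$. For a class of mixtures, $n(\varepsilon)$ is the least $n$ for which some estimator has $\|\hat P-P\|_1\le\varepsilon$ with probability at least $2/3$ throughout the class. A decoder optimal for such a $\hat P$ is within $\varepsilon$ of optimal for $P$, for every sensing matrix and every loss in $[0,1]$.

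Constants in $\lesssim$ and $\asymp$ depend only on the number of components, on polynomial degrees, and on stated bounds such as $R,L,\delta$. In arguments by contradiction we pass to subsequences freely, and constants may depend on the sequence.

Two standard facts are used throughout. First, exponentials of distinct polynomials without constant term are linearly independent over the polynomials. Second, a nonzero polynomial $h$ of degree $t$ in a Gaussian vector satisfies hypercontractivity and the Carbery–Wright inequality [9]:
$$\|h\|_{L^p}\lesssim_p\|h\|_{L^2},\qquad \Pr\big(|h|\le\eta\|h\|_{L^2}\big)\lesssim\eta^{1/t}. \tag{1}$$
In particular, restricting a moment of $|h|$ to an event of probability bounded below loses only a constant factor.

## 2. Identifiability in Blind SCS – an exact count first

**Theorem 1.** *Every $J$-mixture on $\mathbb R^N$ is determined, among $J$-mixtures, by its marginals on $M$ coordinates if and only if $M\ge\min(N,2\lfloor\log_2J\rfloor+2)$.*

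*Proof.* The difference of two distinct $J$-mixtures is a combination of at most $2J$ distinct Gaussians with nonzero coefficients. Choose an entry of the mean or covariance on which they do not all agree, and keep those having its least frequent value. After at most $\lfloor\log_2 2J\rfloor$ such halvings, one Gaussian remains. The chosen entries involve at most $2\lfloor\log_2J\rfloor+2$ coordinates, and on these coordinates the survivor differs from all the others. By linear independence, this marginal of the difference is nonzero.

Conversely, let $M$ be below the threshold. Split $M+1$ coordinates into $h=\lceil(M+1)/2\rceil$ blocks, all pairs except possibly one singleton. On each pair take two centered Gaussians with equal variances and opposite nonzero correlations. On the singleton take two different variances. Use a standard Gaussian on the remaining coordinates.

Let $P$ and $Q$ be the uniform mixtures of the products that use the second choice an even and an odd number of times, respectively. They are distinct and have $2^{h-1}\le J$ components. Their difference is proportional to the tensor product of the block differences. Any $M$ coordinates omit part of a block, which annihilates that factor. ∎

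The threshold does not grow with $N$: ten pixels per patch identify any mixture of up to 31 Gaussians. In comparison, the coordinate projections of [11] use on the order of $J^2$ coordinates. The halving argument is borrowed from partial identification [10].

## 3. Performance Bounds of Blind SCS

### 3.1. From Sign Changes to Taylor Coefficients

For an analytic function $f$, let $|f|_t$ be the largest modulus of a Taylor coefficient at zero of total degree at most $t$. The first lemma extends the zero count of [12] to polynomial coefficients.

**Lemma 1.** *Let $f(z)=\sum_jp_j(z)e^{a_jz+b_jz^2}$, with distinct real pairs $(a_j,b_j)$ and nonzero polynomials $p_j$. Put $w=\sum_j(\deg p_j+2)$. Then $|f|_{w-2}>0$.*

*Proof.* Taking real or imaginary parts and multiplying by some $e^{bz^2}$, assume that the $p_j$ are real and all $b_j>0$. Then $f$ is the Laplace transform of a nonzero function $\varphi$. We show, by induction on the number of terms, that $\varphi$ has at most $w-2$ sign changes.

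With $b_*=\min b_j$,
$$\varphi=\mathcal N(0,2b_*)*\Big(\psi+\sum_{b_j=b_*}p_j(-\partial)\delta_{a_j}\Big),$$
where $\psi$ has the same form as $\varphi$ and comes from the other terms. Approximate $p_j(-\partial)\delta_{a_j}$ by finite differences on $\deg p_j+1$ points of a short interval, and delete $\psi$ on that interval. Each insertion adds at most $\deg p_j+2$ sign changes. The total is at most $w-2$, also when $\psi=0$. Neither Gaussian convolution [13] nor a pointwise limit increases this count.

Some polynomial of degree at most $w-2$ therefore has the signs of $\varphi$. Its integral against $\varphi$ is nonzero. ∎

In the next two lemmas, $f(z)=\sum_{i=1}^rc_ie^{a_iz+b_iz^2}$ has complex parameters, and $T=2r-2$. A subscript $\mathcal C\subset\{1,\dots,r\}$ restricts a sum to those indices. Lemma 2 uses the Bautin ideal method of [14].

**Lemma 2.** *There is $T_0=T_0(r)$ such that, if $|a_i|\le L$ and $|b_i|\le1$, then $|f(z)|\lesssim_{L,\delta}|f|_{T_0}\,e^{(1+\delta)|z|^2}$ for all $\delta>0$ and $z\in\mathbb C$.*

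*Proof.* Write $(e^{a_iz+b_iz^2})_{i\le r}=\sum_tv_tz^t$, with $v_t\in\mathbb C[a,b]^r$. By Hilbert's basis theorem, some $v_0,\dots,v_{T_0}$ generate all the $v_t$.

Let $\Omega$ be the polydisc $|a_i|<L+1$, $|b_i|<1+\delta/2$. By Cartan's theorems, a finitely generated submodule of $\mathcal O(\Omega)^r$ is closed [15, Ch. VII]. For each $z$, the vector of exponentials thus equals $\sum_{t\le T_0}u_tv_t$ with $u_t\in\mathcal O(\Omega)$. By the open mapping theorem, we can choose
$$|u_t|\lesssim e^{(L+1)|z|+(1+\delta/2)|z|^2}$$
on the compact set $|a_i|\le L$, $|b_i|\le1$. Pair this identity with $(c_i)$. ∎

For nearly real parameters, $T_0$ can be replaced by $T$. Call the parameters $\eta$-*real* if every difference $d=a_i-a_j$ or $d=b_i-b_j$ satisfies $|\operatorname{Im}d|\le\eta|d|$.

We need a scaling observation, valid also in two variables. Suppose that $|g|\lesssim|g|_t$ on the unit polydisc, and that $f=g(\lambda\,\cdot)$ with $\lambda\to0$. By Cauchy's estimates, the coefficients of $f$ of degree $t'>t$ are $\lesssim\lambda^{t'-t}|f|_t$. Hence, locally uniformly,
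$$f=(\text{its Taylor polynomial of degree }t)+o(|f|_t). \tag{2}$$

**Lemma 3.** *Given $r$ and $L$, there is $\eta>0$ with the following property. Suppose that the $a_i,b_i$ are $\eta$-real and bounded by $L$, and that $|a_i-a_j|+|b_i-b_j|\ge1/L$ whenever $i\in\mathcal C$, $j\notin\mathcal C$. Then $\sup_{|z|\le1}|f_{\mathcal C}|\lesssim|f|_T$.*

*Proof.* Use induction on $r$, the case $r=1$ being clear. Dividing by the first exponential, assume $a_1=b_1=0$. Suppose there is a sequence with $\eta\to0$ and $|f|_T=o(\sup|f_{\mathcal C}|)$.

If $\lambda=\max_i(|a_i|,|b_i|^{1/2})$ tends to zero, then $\mathcal C$ contains all indices. In that case rescale $z$ to make $\lambda=1$. By (2), the sequence remains a counterexample. So we may assume that the pairs $(a_i,b_i)$ converge to real limits which are not all equal.

Group the indices by their limits. Then $\mathcal C$ is a union of groups, and each group has $r_j<r$ members. By induction and (2), its sum is one of its exponentials times $p_j+o(|p_j|_T)$, where $\deg p_j\le2r_j-2$.

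Normalize so that $\max_j|p_j|_T=1$. Now $f_{\mathcal C}$ stays bounded, and $f$ converges to a function covered by Lemma 1 with $w\le2r$. Thus $|f|_T$ stays away from zero, a contradiction. ∎

### 3.2. From Taylor Coefficients to Total Variation

For a power series $F=\sum F_\alpha\theta^\alpha$ on $\mathbb C^N$, put
$$\|F\|^2=\sum_\alpha\alpha!\,|F_\alpha|^2=E|F(\zeta)|^2,\qquad \zeta=(g+\mathrm ig')/\sqrt2,$$
where $g,g'$ are independent standard Gaussian vectors. Write $F_t$ for the homogeneous part of degree $t$, and $\|F\|_{\le t}$ for the norm of the parts up to that degree. Composition with a linear map of norm $\lambda$ multiplies $\|F_t\|$ by at most $\lambda^t$.

Let $\nu=\sum_{i=1}^rc_i\gamma_i$, with real $c_i$ and nondegenerate $\gamma_i=\mathcal N(\mu_i,\Sigma_i)$. Its *generating function* relative to $\gamma=\mathcal N(\mu,\Sigma)$ is
$$F(\theta)=\sum_ic_i\exp\big(\langle\mu_i-\mu,\theta\rangle+\tfrac12\theta^T(\Sigma_i-\Sigma)\theta\big).$$
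Expansion in Hermite polynomials gives
$$m_t(\nu,\gamma):=\sup\{\nu(h):\deg h\le t,\ \gamma(h^2)\le1\}=\|F\circ\Sigma^{-1/2}\|_{\le t}. \tag{3}$$
Without truncation, the right side is $\|d\nu/d\gamma\|_{L^2(\gamma)}$.

Overlap is measured by the Bhattacharyya distance
$$B(\gamma,\gamma')=-\log\int\sqrt{\gamma\gamma'}=\tfrac14(\mu-\mu')^T(\Sigma+\Sigma')^{-1}(\mu-\mu')+\tfrac12\sum_a\log\frac{1+\lambda_a}{2\sqrt{\lambda_a}},$$
where the $\lambda_a$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. A bound on $B$ bounds them above and below. When both spectra are bounded above and below,
$$B(\gamma,\gamma')\asymp|\mu-\mu'|^2+\|\Sigma-\Sigma'\|_{HS}^2, \tag{4}$$
with $\|\cdot\|_{HS}$ the Frobenius norm. It follows that being at bounded distance is transitive.

If $B\le R$, then $\int\min(\gamma,\gamma')\ge e^{-2R}/2$. By (1), the $L^2(\gamma)$ and $L^2(\gamma')$ norms of polynomials of fixed degree are then equivalent. Hence so are $m_t(\nu,\gamma)$ and $m_t(\nu,\gamma')$.

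**Theorem 2.** *Let $T=2r-2$. The following bounds hold uniformly in $N$.*

*(a) If all $B(\gamma_i,\gamma_j)\le R$, then $\|\nu\|_1\asymp m_T(\nu,\gamma_1)\asymp\|d\nu/d\gamma_0\|_{L^2(\gamma_0)}$ for some Gaussian $\gamma_0$ at bounded distance from $\gamma_1$.*

*(b) If $B(\gamma_i,\gamma_j)\ge\delta$ whenever $i\in\mathcal C$, $j\notin\mathcal C$, then $\|\nu_{\mathcal C}\|_1\lesssim\|\nu\|_1$. No upper bound on the distances is needed.*

*Proof.* First assume both hypotheses, allowing $\mathcal C$ to contain all indices. Whiten $\gamma_1$ and take $\gamma_0=\mathcal N(0,I+\sum_i(\Sigma_i-I)_+)$. Then whiten $\gamma_0$. In these coordinates $A_i=\Sigma_i-I$ satisfies $\|A_i\|_{op}\le1-c$, and $|\mu_i|,\|A_i\|_{HS}\lesssim1$.

Let $F$ be the generating function relative to $\gamma_0$. The function $z\mapsto F(z\zeta)$ has parameters $a_i=\langle\mu_i,\zeta\rangle$ and $b_i=\zeta^TA_i\zeta/2$.

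*Step 1: truncation at $T_0$.* Put $\Lambda^2=1+\max_i(|a_i|^2/L^2,|b_i|)$. After rescaling, Lemma 2 gives
$$|F_{\mathcal C}(\zeta)|\lesssim e^{(1+\delta')\Lambda^2}\max_{t\le T_0}|F_{\mathcal C,t}(\zeta)|.$$
The law of $b_i$ is rotation invariant, and $Ee^{2s\operatorname{Re}b_i}=\det(I-s^2A_i^2)^{-1/2}$. Approximating $|b_i|$ by a maximum over finitely many phases shows that $Ee^{2s|b_i|}\lesssim1$ for some fixed $s>1$. Take $L$ large and $\delta'$ small. Hölder's inequality and (1) give
$$\|F_{\mathcal C}\|\lesssim\|F_{\mathcal C}\|_{\le T_0}. \tag{5}$$

*Step 2: nearly real lines have probability bounded below.* Let $\Pi$ project onto the orthogonal complement of the $2r$ vectors $\mu_i,A_ig$. At the point $\zeta_0=(g+\mathrm i\Pi g')/\sqrt2$, all the $a_i,b_i$ are real.

Let $A$ be a fixed symmetric matrix with $\|A\|_{HS}=1$, and put $Z=g^TAg-g'^T\Pi A\Pi g'$. Then
$$E[Z^2\mid g]=(g^TAg-\operatorname{Tr}\Pi A\Pi)^2+2\|\Pi A\Pi\|_{HS}^2.$$
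Since $|\operatorname{Tr}A-\operatorname{Tr}\Pi A\Pi|\le\sqrt{2r}$, we have $EZ^2\lesssim1$.

Any two realizations of $\Pi A\Pi$ differ by a matrix of rank at most $8r$. All realizations of norm at most $\tau$ therefore have traces within $O(\tau)$ of one deterministic number $t_0$. So $E[Z^2\mid g]\le\tau^2$ forces $|g^TAg-t_0|\lesssim\tau$, which has probability $O(\sqrt\tau)$ by (1). Applying (1) also to $g'$ shows that $\Pr(|Z|\le\tau)\to0$ uniformly as $\tau\to0$.

Consequently, with probability at least $1/2$, the parameters at $\zeta_0$ are bounded and, for all $i,j$,
$$|a_i-a_j|\asymp|\mu_i-\mu_j|,\qquad |b_i-b_j|\asymp\|A_i-A_j\|_{HS}.$$
We can also require $|A\zeta_0|\lesssim\|A\|_{HS}$ for $A=A_i$ and $A=A_i-A_j$.

Given $g$, the vector $\zeta-\zeta_0$ is independent of $\zeta_0$ and is Gaussian in at most $2r$ dimensions. Its norm is below any prescribed constant with probability bounded below. If that constant is small enough, each difference of parameters changes by a small fraction of itself. Thus Lemma 3 applies at $\zeta$ on an event of probability $\gtrsim1$.

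*Step 3: truncation at $T$.* On this event, $|F_{\mathcal C,t}(\zeta)|\lesssim\max_{s\le T}|F_s(\zeta)|$ for $t\le T_0$. By (1) and (5),
$$\|\nu_{\mathcal C}\|_1\le\|F_{\mathcal C}\|\lesssim m:=m_T(\nu,\gamma_0).$$
In particular $\|F\|\lesssim m$. If $h$ attains the supremum in (3), then
$$m=\nu(h)\le\lambda\|\nu\|_1+\|F\|\,\|h1_{|h|>\lambda}\|_{L^2(\gamma_0)}\le\lambda\|\nu\|_1+O(m/\lambda).$$
A large constant $\lambda$ gives $m\lesssim\|\nu\|_1$. This proves (a), and also (b) when all distances are bounded.

*Step 4: unbounded distances.* Take a sequence of counterexamples to (b) in which each distance is bounded or tends to infinity. Partition the indices into classes $\mathcal D$ at bounded distance.

The reference Gaussians $\gamma_0$ of the classes concentrate on disjoint sets. By (a) and Cauchy–Schwarz, $|\nu_{\mathcal D}|$ has mass $o(\|\nu_{\mathcal D}\|_1)$ outside its own set. Hence
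$$\|\nu\|_1\gtrsim\sum_{\mathcal D}\|\nu_{\mathcal D}\|_1\gtrsim\sum_{\mathcal D}\|\nu_{\mathcal C\cap\mathcal D}\|_1\ge\|\nu_{\mathcal C}\|_1,$$
a contradiction. ∎

A dimension-free moment comparison was proved in [16] for mixtures with identity covariances. For unequal covariances, [17] obtains one with polylogarithmic losses and a number of moments depending on $J$. Theorem 2(a) has only constant losses and uses $4J-2$ moments. The example in Proposition 1 shows that none can be dropped from the top.

### 3.3. From Noise to Compression

**Lemma 4.** *If all $\Sigma_i\succeq I$, then $\|\nu*\mathcal N(0,sI)\|_1\gtrsim(1+s)^{1-r}\|\nu\|_1$ for every $s\ge0$.*

*Proof.* At noise level $s$, join two components when their distance $B$ is at most 1. The distances are continuous and nonincreasing in $s$. The partition into connected classes is therefore constant on each of at most $r$ intervals.

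On the closure of such an interval, distances are bounded within classes and at least 1 across them. By Theorem 2, the total variation is comparable to
$$\sum_{\mathcal C}\|F_{\mathcal C}\circ(\Sigma_j+sI)^{-1/2}\|_{\le2|\mathcal C|-2}.$$
Here $F_{\mathcal C}$ is taken relative to a member $j$ of $\mathcal C$, and it does not depend on $s$. From $s$ to $s'>s$, each term decreases by a factor at most $((1+s')/(1+s))^{r-1}$. Multiply over the intervals. ∎

**Lemma 5.** *Let $p$ be homogeneous of degree $t$. Then $E\|p\circ\Psi^T\|^2\gtrsim\beta^t\|p\|^2$ when $\Psi$ is $G/\sqrt N$, its orthonormalization, or random subsampling with $M\ge t$.*

*Proof.* Subsampling retains each monomial with probability $\gtrsim\beta^t$.

For Gaussian sensing, fix $\zeta\in\mathbb C^M$. The top Hermite component of $p(G^T\zeta)$, as a polynomial in $G$, has squared norm $|\zeta|^{2t}\|p\|^2$. Thus $E\|p\circ G^T\|^2\ge M^t\|p\|^2$.

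Finally, $\|p\circ G^T\|\le\|G\|_{op}^t\|p\circ\Phi^T\|$. The two factors are independent, and $E\|G\|_{op}^{2t}\lesssim N^t$. ∎

The next lemma is a stable version of Theorem 1. Its dimension count is the method of shifted partial derivatives from algebraic complexity [18].

**Lemma 6.** *Let $N\le2r-2$ and $I\preceq\Sigma_i\preceq2I$. Some marginal of $\nu$ on at most $\log_{5/4}r$ coordinates has norm $\gtrsim\|\nu\|_1$.*

*Proof.* Otherwise there is a sequence with $N$ fixed, $\|\nu\|_1=1$, and all these marginals tending to zero. Group the components whose means stay at bounded distance. Discard the classes whose total variation tends to zero.

While several classes remain, choose a coordinate in which two of them move infinitely far apart. This coordinate splits the classes into groups. Keep the group with the fewest components. After $h$ steps we have one class $\mathcal C$, with $|\mathcal C|\le2^{-h}r$, which the chosen coordinates separate from the others.

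By Theorem 2, the generating function of $\nu_{\mathcal C}$ relative to one of its members converges coefficientwise to a series $F_\infty$ with $\|F_\infty\|_{\le2|\mathcal C|-2}>0$. Let $\theta^\alpha$ be its lowest monomial in graded lexicographic order, and let it involve $k$ variables. Set the other variables to zero.

The series $\theta^u\partial^vF_\infty$ with $|u|+|v|\le t$ span a space of dimension at most $|\mathcal C|\binom{k+t}{k}$. Indeed, these operators send the exponential of a quadratic to itself times a polynomial of degree at most $t$, and rank cannot increase in a limit.

On the other hand, let $v\in\{0,1\}^k$, and let $u,v$ have disjoint supports. The resulting series have the distinct lowest monomials $\theta^{\alpha+u-v}$, so they are independent. Multiplying the two counts by $z^t$ and summing gives
$$\Big(\frac1{1-z}+z\Big)^k\le\frac{|\mathcal C|}{(1-z)^k},\qquad 0<z<1.$$
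At $z=1/2$ this reads $(5/4)^k\le|\mathcal C|$. Hence $h+k\le\log_{5/4}r$.

By Theorem 2(a) and (b), the marginal on the $h$ chosen coordinates together with these $k$ coordinates does not tend to zero. This is a contradiction. ∎

**Theorem 3.** *Let $P,Q$ be $J$-mixtures with arbitrary weights and means, and with covariances between $I$ and $KI$. Use Gaussian sensing with any $M\ge1$, or subsampling with $M\ge\min(N,\,4J-2,\,\lfloor\log_{5/4}2J\rfloor)$. Then*
$$E_\Phi\|\Phi P-\Phi Q\|_1^2\ \ge\ c_J\Big(\frac M{KN}\Big)^{4J-2}\|P-Q\|_1^2. \tag{6}$$

*Proof.* Put $\nu=P-Q$, $r=2J$ and $T=2r-2$.

*Reductions.* Convolve with $\mathcal N(0,KI)$ and rescale. This can only decrease the left side, so by Lemma 4 it suffices to treat $K=2$.

For subsampling we may assume $M\ge T$. Otherwise, subsample first to $\min(N,T)$ coordinates and then apply Lemma 6. Put $\Psi=\Phi$.

For Gaussian sensing, discard rows so that $M\le\max(1,N/2)$, and put $\Psi=G/\sqrt N$. Its singular values lie between two positive absolute constants with probability at least $0.9$.

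*Choice of a class.* Suppose that (6) fails along a sequence, with ratio tending to zero. Define
$$X_{ij}=|\Psi(\mu_i-\mu_j)|^2+\|\Psi(\Sigma_i-\Sigma_j)\Psi^T\|_{HS}^2.$$
We may assume that each $EX_{ij}$ and each $\|\mu_i-\mu_j\|_\infty$ is bounded or tends to infinity. Call $i,j$ equivalent if $EX_{ij}$ is bounded. For subsampling, require also that $\|\mu_i-\mu_j\|_\infty$ be bounded.

Choose a class $\mathcal C$ with $\|\nu_{\mathcal C}\|_1\ge\|\nu\|_1/r$, and fix $j\in\mathcal C$. Let $F$ be the generating function of $\nu_{\mathcal C}$ relative to $\gamma_j$, and put $T'=2|\mathcal C|-2$.

Let $\mathcal E$ be the event on which the singular values are bounded as above, the $X_{ii'}$ are below a large constant within $\mathcal C$, and they are at least 1 between $\mathcal C$ and its complement. On $\mathcal E$, Theorem 2 gives
$$\|\Psi\nu\|_1^2\gtrsim\|F\circ\Psi^T\|_{\le T'}^2. \tag{7}$$
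We claim that
$$E\|\Psi\nu\|_1^2\gtrsim\beta^{r-|\mathcal C|}\sum_{t\le T'}\beta^t\|F_t\|^2. \tag{8}$$

*Proof of (8) for Gaussian sensing.* The $X_{ii'}$ and the right side of (7) are polynomials in $G$. Markov's inequality and (1) give $\Pr(\mathcal E)\ge1/2$. Then (1) and Lemma 5 give (8).

*Proof of (8) for subsampling.* For each $i$ with $\|\mu_i-\mu_j\|_\infty\to\infty$, choose a coordinate attaining this norm. These coordinates form a set $H$ with $|H|\le r-|\mathcal C|$.

For every other $i$, write $X_{ij}=\sum_ew_e1_{e\subset S}$, where $e$ runs over singletons and pairs and $w_e\ge0$. For each coordinate $a$, $\sum_{e\ni a}w_e\lesssim1$. Indicators of disjoint sets $e$ are negatively correlated, so $\operatorname{Var}X_{ij}\lesssim EX_{ij}$. Thus $X_{ij}\to\infty$ in probability when $i\notin\mathcal C$.

If $|\alpha|\le T'$, the set $H\cup\operatorname{supp}\alpha$ has at most $T$ elements. Conditioning $S$ to contain it can be realized by exchanging at most $T$ elements, which changes these $X_{ij}$ by $O(1)$. By the triangle inequality for $X^{1/2}$, the event $\mathcal E$ has conditional probability at least $1/2$, uniformly in $\alpha$. The conditioning event has probability $\gtrsim\beta^{|H|+|\alpha|}$. Summing (7) monomial by monomial gives (8).

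*Conclusion.* By Lemma 5, $\beta|\mu_i-\mu_j|^2+\beta^2\|\Sigma_i-\Sigma_j\|_{HS}^2$ is bounded for $i\in\mathcal C$. The components of $\nu_{\mathcal C}*\mathcal N(0,I/\beta)$ are therefore at bounded distance. Theorem 2(a) and Lemma 4 give
$$\sum_{t\le T'}\beta^t\|F_t\|^2\gtrsim\|\nu_{\mathcal C}*\mathcal N(0,I/\beta)\|_1^2\gtrsim\beta^{T'}\|\nu\|_1^2.$$
Since $r-|\mathcal C|+T'\le T$, this contradicts the choice of the sequence. ∎

Write $\mathsf h(P,Q)$ for the Hellinger distance between the two laws of $(\Phi,\Phi x)$. The left side of (6) is $\lesssim\mathsf h^2(P,Q)$. The next example shows that (6) is sharp for both quantities.

**Proposition 1.** *Let $\varepsilon\le c_J$, and use either ensemble. Suppose that $K\ge2$, $M\le N/2$ and $N\ge16J$. There are centered $J$-mixtures with covariances between $I$ and $KI$ such that*
$$\|P-Q\|_1\asymp\varepsilon,\qquad \mathsf h^2(P,Q)\lesssim\varepsilon^2(\beta/K)^{4J-2}.$$
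*For all $M\le N$, these estimates hold with $K=1$ for two centered mixtures whose covariances satisfy $\Sigma\succeq I$ and $\|\Sigma-I\|_{HS}\le1$.*

*Proof.* Put $v=N^{-1/2}(1,\dots,1)$ and $a=\varepsilon^{1/(2J-1)}$. For $0\le j\le2J-1$, give weight $2^{2-2J}\binom{2J-1}j$ to the covariance $KI-(K-1-aj)vv^T$. Assign the even $j$ to $P$ and the odd $j$ to $Q$.

The compressed mixtures differ only along $\Phi v$. There the variances are proportional to $1+ja\tau$, where
$$\tau=\frac{|\Phi v|^2}{K-(K-1)|\Phi v|^2}.$$
After whitening the component $j=0$, their difference has generating function $2^{2-2J}(1-e^{a\tau z^2/2})^{2J-1}$.

With $\tau=1$, Theorem 2 gives $\|P-Q\|_1\asymp\varepsilon$. For small $a\tau$, the $L^2$ identity following (3) bounds the squared Hellinger distance by $O((a\tau)^{4J-2})$. For larger $a\tau$ this bound is trivial.

It remains to average over $\Phi$. Under subsampling, $|\Phi v|^2=\beta$. Under Gaussian sensing, $|\Phi v|^2$ has the $\mathrm{Beta}(M/2,(N-M)/2)$ law when $M<N$, and $K\tau$ is at most a ratio of independent $\chi^2_M$ and $\chi^2_{N-M}$ variables. In each stated case, $E\tau^{4J-2}\lesssim(\beta/K)^{4J-2}$. ∎

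**Corollary 1.** *In Theorem 3, assume also that the means have norm at most $D$, where $D\ge2$. For $\varepsilon\le c_J$,*
$$n(\varepsilon)\lesssim N^2\Big(\frac{KN}M\Big)^{4J-2}\frac{\log(NKD/\varepsilon)}{\varepsilon^2}.$$
*If $K\ge2$, $M\le N/2$ and $N\ge16J$, then $n(\varepsilon)\gtrsim(KN/M)^{4J-2}\varepsilon^{-2}$.*

*Proof.* Discretizing the parameters gives an $\eta$-net for $\mathsf h$ of log-cardinality $O(N^2\log(NKD/\eta))$. The Le Cam–Birgé procedure [19] selects from any such net $\mathcal F$ an element with $\mathsf h^2\lesssim\eta^2+\log(2|\mathcal F|)/n$, with probability at least $2/3$. Take $\eta=c\varepsilon(\beta/K)^{2J-1}$ and apply (6). The lower bound is the two-point testing bound applied to Proposition 1. ∎

Two gaps remain at this level of generality. Theorem 3 needs about $3.11\log_2J$ pixels, against $2\log_2J$ in Theorem 1. The bounds of Corollary 1 differ by $N^2$ and a logarithm. The next section finds the correct dependence on $N$ when the components overlap.

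## 4. Performance Bounds of Blind SCS with Overlapping Components

**Definition 1.** For fixed $R\ge2$, let $\mathcal G_R$ be the class of $J$-mixtures with $|\mu_j|\le R$, $\|\Sigma_j-I\|_{HS}\le R$ and $\Sigma_j\succeq I/R$. The weights are arbitrary.

This extends the class studied in [16] to unknown, unequal covariances. Let $F_P$ be the generating function of $P$ relative to $\mathcal N(0,I)$, and put $T=4J-2$. By Theorem 2,
$$\|P-Q\|_1\asymp\|F_P-F_Q\|_{\le T}\qquad(P,Q\in\mathcal G_R). \tag{9}$$

Estimating a moment of degree $t$ costs a factor $\beta^{-t}$. We show that the expensive moments are needed for only a few parameters. Degree $2J$ leaves about $N$ parameters undetermined, and degree $3J-1$ leaves only polylogarithmically many. Put
$$\kappa_e(J)=(4-e)J+e-2,\qquad\text{so that}\quad\kappa_2(J)=2J,\quad\kappa_1(J)=3J-1.$$

### 4.1. From Positive Weights to Fewer Moments

The next lemma bounds the degree up to which a mixture can hide its dependence on an extra variable $y$.

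**Lemma 7.** *Let $e\in\{1,2\}$, and let*
$$g(z,y)=\sum_{j=1}^Jw_j\exp(a_jz+b_jz^2)\big[\exp(h_jy+k_jzy+l_jy^2)-1\big].$$
*Assume that $w_j\ge0$ and that the other parameters are real and bounded by $L$. If $e=2$, assume also $h_j=k_j=0$. Then $\sup_{|z|,|y|\le1}|g|\lesssim|g|_{\kappa_e(J)}$.*

*Proof.* Use induction on $J$, and take a sequence of counterexamples. As in Lemma 3, arrange that $a_1=b_1=0$ and that the exponent parameters converge, not all to zero.

Group the indices by the limit $q$ of $a_jz+b_jz^2$. In a group, let $J_0$ indices have $(h_j,k_j,l_j)\to0$, and let $J_1$ be the number of others. Always $J_0<J$. By induction and (2), the first $J_0$ terms contribute asymptotically $\exp(q)$ times a polynomial $p$. It is divisible by $y^e$ and has degree at most $d=\kappa_e(J_0)$. If $J_0=0$, put $p=0$ and $d=0$.

Normalize so that the largest among the coefficients of these polynomials and the remaining weights has modulus 1. Then $g$ converges locally uniformly to $\sum_q\exp(q)\,\Gamma_q$, where
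$$\Gamma_q=p+\sum_jw_j\big[\exp(h_jy+k_jzy+l_jy^2)-1\big].$$
The sum has at most $J_1$ terms, with positive weights and nonzero exponents. By positivity and linear independence, some $\Gamma_q$ is nonzero.

Let $y^s\pi(z)$ be the lowest term in $y$ of a nonzero $\Gamma_q$. Then $s\ge e$, and we claim that
$$s+\deg\pi\le d+2J_1\le\kappa_e(J_0+J_1). \tag{10}$$
The second inequality follows from the definition of $\kappa_e$. For the first there are two cases.

- *All $k_j=0$.* If $s\le d$, then $s+\deg\pi\le d$. Otherwise $\pi$ is constant, and Lemma 1 applied to $\Gamma_q(0,y)$ gives $s\le d+2J_1$.
- *Some $k_j\ne0$.* For $2m>d$, the coefficient of $(zy)^m$ is $\sum_jw_jk_j^m/m!$. This is nonzero if $J_1=1$ or if $m$ is even. Hence $2s\le d+2J_1$. Also $s+\deg\pi\le\max(d,2s)$.

Now take the least $s$ over all groups. The coefficient of $y^s$ in the limit is a sum of terms $\pi\exp(q)$ over a nonempty set of groups, of sizes $J_q$. By Lemma 1 and (10), the limit has a nonzero coefficient of total degree at most
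$$s-2+\sum_q\big((4-e)J_q+e-s\big)\le\kappa_e(J).$$
This contradicts $|g|_{\kappa_e(J)}\to0$. ∎

### 4.2. From Fewer Moments to Small Covers

Quadratic forms of small operator norm behave like new independent variables. This is the principle behind regularity lemmas for Gaussian polynomials, such as [20].

**Lemma 8.** *Let $P_W$ be the projection onto a subspace $W$. Let $E_1,\dots,E_m$ be orthonormal symmetric matrices with $\|E_b\|_{op}\le\eta$ and $\|P_WE_bP_W\|_{HS}\le\eta$, where $\eta\le1$. Put $u_b=\theta^TE_b\theta/\sqrt2$. If the $p_\alpha$ are polynomials in $P_W\theta$ with $2|\alpha|+\deg p_\alpha\le T$, then*
$$\Big\|\sum_\alpha u^\alpha p_\alpha\Big\|^2=(1+O_{m,T}(\eta))\sum_\alpha\alpha!\,\|p_\alpha\|^2.$$

*Proof.* The adjoint of multiplication by $u_b$ is $u_b(\partial)$, and $u_b(\partial)u_c=\delta_{bc}$. In Leibniz's rule for $u_b(\partial)(u^\alpha p)$, every other term contains one of
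$$\theta^TE_cE_bE_{c'}\theta,\qquad\theta^TE_cE_b\nabla p,\qquad u_b(\partial)p.$$
Their norms are $O(\eta)$, $O(\eta\|p\|)$ and $O(\eta\|p\|)$, respectively. By (1), $\|fg\|\lesssim\|f\|\|g\|$ in bounded degree. Thus $u_b(\partial)$ acts as the formal derivative in $u_b$, up to an error $O(\eta\|p\|)$.

Moving the factors across one at a time gives
$$\langle u^\alpha p,u^{\alpha'}p'\rangle=\delta_{\alpha\alpha'}\,\alpha!\,\langle p,p'\rangle+O(\eta\|p\|\|p'\|).$$
Sum over $\alpha$ and $\alpha'$. ∎

**Proposition 2.** *Let $P\in\mathcal G_R$, $e\in\{1,2\}$, $0<\tau\le\min(\rho,1/3)$ and $\ell=\log(1/\tau)$. The set*
$$\{Q\in\mathcal G_R:\ \|F_Q-F_P\|_{\le\kappa_e(J)}\le\rho\}$$
*has a net in $\|\cdot\|_{\le T}$ of radius $\lesssim\ell^C\rho$ and log-cardinality $\lesssim N^{e-1}\ell^5$. Here $C=C(J)$.*

*Proof.* Write $\operatorname{Sym}V$ for the symmetric matrices with range in $V$.

*Step 1: regularization.* Start with $J$ symmetric matrices of norm at most $R$, a subspace $V$, a matrix space $\mathcal S$, and a number $\eta$. Project the matrices orthogonally off $\operatorname{Sym}V+\mathcal S$, and let $\mathsf G$ be the Gram matrix of the residuals. Let the $E_b$ be the singular directions of the residual family with singular value at least $\tau$.

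If some $E_b$ has a unit eigenvector $v$ with $|v^TE_bv|>\eta$, add $v$ to $V$ and repeat. Projecting off the new direction supplied by $vv^T$ subtracts from $\mathsf G$ a matrix $\xi\xi^T$ with
$$\xi^T(\tau^2I+\mathsf G)^{-1}\xi\ge\eta^2/2.$$
So $\det(\tau^2I+\mathsf G)$ is multiplied by at most $1-\eta^2/2$. It starts bounded and stays above $\tau^{2J}$. The procedure therefore stops after $O(\ell/\eta^2)$ steps.

At the end there are at most $J$ orthonormal matrices $E_b$. They are orthogonal to $\operatorname{Sym}V+\mathcal S$ and have operator norm at most $\eta$. Each original matrix is within $\tau$ of $\operatorname{Sym}V+\mathcal S+\operatorname{span}(E_b)$.

*Step 2: old and new variables.* Fix $\eta$ small enough that the factor in Lemma 8, with $m\le2J$, lies in $[1/2,2]$.

Regularize the matrices $\Sigma_j-I$ of $P$, starting from the span of its means, with $\mathcal S=0$ and parameter $\eta_1=c\eta^2/\sqrt\ell$. This gives $V$ and $(E_b)$, with $\dim V\lesssim\ell^2$. They depend only on $P$.

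Next regularize $Q$ with parameter $\eta$, starting from $V$ plus the span of its means, and with $\mathcal S=\operatorname{span}(E_b)$. This gives an orthogonal sum $W=V\oplus Y$ and matrices $(E'_b)$, with $\dim Y\lesssim\ell/\eta^2$.

Since $P_VE_bP_V=0$, we have $\|P_WE_bP_W\|_{HS}\le2\eta_1\sqrt{\dim Y}\le\eta$ for small $c$. So Lemma 8 applies jointly to the forms $u,u'$ of $(E_b),(E'_b)$.

Replace the matrices by their approximants. This changes $F_P$ and $F_Q$ by $O(\tau)$ in $\|\cdot\|_{\le T}$. They become series
$$\tilde F_P(x,u),\qquad\tilde F_Q(x,y,u,u'),\qquad x\in V,\ y\in Y,$$
whose exponents have bounded norm. By Lemma 8 we may, up to constant factors, compute norms as if these $O(\ell^2)$ variables were independent, with $u,u'$ counted in degree two.

*Step 3: deleting the new variables.* Obtain $F'$ from $\tilde F_Q$ by setting $u'=0$ if $e=2$, and $y=0$, $u'=0$ if $e=1$. No deleted monomial occurs in $\tilde F_P$. Therefore
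$$\|\tilde F_Q-F'\|_{\le\kappa_e(J)}\lesssim\rho.$$

Fix a real point in the unit ball of the formal variables. Scale the retained variables by one scalar and the deleted variables by another, according to their degrees. As a function of these two scalars, $\tilde F_Q-F'$ has the form in Lemma 7. Its homogeneous parts of degree at most $T$ are thus $O(\rho)$ on the whole unit ball.

Each monomial involves at most $T$ variables, so each coefficient is $O(\rho)$. Counting monomials gives
$$\|F_Q-F'\|_{\le T}\lesssim\ell^C\rho.$$

*Step 4: counting.* If $e=1$, then $F'$ is specified by $O(\ell^4)$ bounded parameters in spaces fixed by $P$. If $e=2$, it is specified by its weights, its means, and $J$ matrices of bounded norm. Each matrix is an element of $\operatorname{span}(E_b)$ plus a matrix of rank $O(\ell^2)$.

The truncated series is Lipschitz in these data. Volumetric $\tau$-nets have log-cardinalities $O(\ell^5)$ and $O(N\ell^3)$, respectively. Moving their centers into the given set at most doubles the radius. ∎

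### 4.3. From Small Covers to the Minimax Rate

**Theorem 4.** *Consider the class $\mathcal G_R$. Use Gaussian sensing with any $M\ge1$, or subsampling with $M\ge4J-2$. Put*
$$n_*=\frac1{\varepsilon^2}\left[N^2\Big(\frac NM\Big)^{2J}+\Big(\frac NM\Big)^{4J-2}\right].$$
*There are $c,C>0$, depending only on $J$ and $R$, such that*
$$n(\varepsilon)\le Cn_*\log^C(1/\varepsilon)\quad\text{for }\varepsilon\le c,\qquad\quad n(\varepsilon)\ge cn_*\quad\text{for }\varepsilon\le c(M/N)^J.$$

*Proof of the upper bound.* For a real polynomial $p$, let $H[p]=\sum p_\alpha\mathrm{He}_\alpha$, where the $\mathrm{He}_\alpha$ are the monic Hermite polynomials. Then $P(H[p])=\langle p,F_P\rangle$. Also $P(H[p]^2)\lesssim\|p\|^2$, by the equivalence of polynomial norms noted after (4).

The map $\Pi_\Phi p=p\circ(\Phi^T\Phi)$ is an orthogonal projection, and $H[\Pi_\Phi p](x)$ is a function of $(\Phi,\Phi x)$. By Lemma 5, $\mathcal T=E\Pi_\Phi$ satisfies $\mathcal T\succeq c\beta^t$ in degrees at most $t\le T$. Thus $H[\Pi_\Phi\mathcal T^{-1}p](x)$ is an observable, unbiased estimate of $\langle p,F_P\rangle$. Its second moment is
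$$\lesssim\langle p,\mathcal T^{-1}p\rangle\lesssim\beta^{-t}\|p\|^2.$$

Suppose a finite family $\mathcal F$ has a member within $\rho$ of $P$ in $\|\cdot\|_{\le t}$. For each pair of members, take the unit vector $p$ along their truncated difference. Medians of means estimate all these $\langle p,F_P\rangle$ to accuracy $\tau$, with probability at least $0.9$, from
$$O\big(\beta^{-t}\tau^{-2}\log(2|\mathcal F|)\big)$$
signals. The member with the smallest maximal discrepancy from these estimates is within $3\rho+2\tau$ of $P$.

Apply this selection three times, each time with fresh signals.

1. Use $t=2J$ and a $\tau$-net of $\mathcal G_R$, of log-cardinality $O(N^2\ell)$.
2. Use $t=3J-1$ and the net of Proposition 2 with $e=2$, around the first estimate.
3. Use $t=4J-2$ and the net of Proposition 2 with $e=1$, around the second estimate.

By (9), the final error is $\lesssim\ell^{2C}\tau$ with probability at least $0.7$. The number of signals is
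$$\lesssim\ell^5\tau^{-2}\big(N^2\beta^{-2J}+N\beta^{-(3J-1)}+\beta^{-(4J-2)}\big).$$
The middle term is the geometric mean of the other two. Choose $\tau$ to be a small multiple of $\varepsilon/\log^{2C}(1/\varepsilon)$. ∎

*Proof of the lower bound.* The last part of Proposition 1 gives the second term of $n_*$. This also gives the first term when $N$ is bounded, so assume that $N$ is large.

By the Varshamov–Gilbert bound, there are $e^{cN^2}$ symmetric matrices $A$, with zero diagonal and off-diagonal entries $\pm1/N$, at mutual Frobenius distance $\gtrsim1$. Take $v$ as in Proposition 1, a small constant $a=a(J)>0$, and a small $\delta>0$. Define
$$P_A=\frac1J\sum_{j=0}^{J-1}\mathcal N\Big(0,\ I+aj\,vv^T+\delta(-1)^j\tbinom{J-1}jA\Big)\in\mathcal G_R.$$
With $X=\langle v,\theta\rangle^2/2$ and $Y=\theta^TA\theta/2$,
$$F_{P_A}-F_{P_0}=\frac\delta J\,Y(1-e^{aX})^{J-1}+O\big(\delta^2|Y|^2e^{aJ|X|+2^J\delta|Y|}\big). \tag{11}$$
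The part of degree $2J$, together with (1) and (9), shows that $\|P_A-P_{A'}\|_1\gtrsim\delta$ for $A\ne A'$.

After compression, (11) holds with $\Phi v$ and $\Phi A\Phi^T$ in place of $v$ and $A$. Since $\Phi P_0\ge\mathcal N(0,I)/J$, Hölder's inequality gives
$$\chi^2(\Phi P_A\,\|\,\Phi P_0)\lesssim\delta^2\|\Phi A\Phi^T\|_{HS}^2|\Phi v|^{4J-4}+\delta^4\|\Phi A\Phi^T\|_{HS}^4.$$

For both ensembles, $E|\Phi v|^{2k}\lesssim_k\beta^k$. We also have $E\|\Phi A\Phi^T\|_{HS}^4\lesssim\beta^4$. This is immediate for subsampling and for $M>N/2$. In the remaining case, $\operatorname{Tr}A=0$ and (1) give $E\|GAG^T\|_{HS}^4\lesssim M^4$. The bound follows because $GG^T\succeq cNI$ with probability at least $1/2$, independently of $\Phi$.

The divergence of one observation from its law under $P_0$ is therefore
$$\lesssim\delta^2\beta^{2J}+\delta^4\beta^4\lesssim\delta^2\beta^{2J}\qquad\text{when }\delta\le\beta^J.$$
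Take $\delta$ to be a large constant multiple of $\varepsilon$. Fano's inequality forces $n\delta^2\beta^{2J}\gtrsim N^2$. ∎

For $J=1$, Theorem 4 recovers the factor $(N/M)^2$ of [5]. For $J\ge2$ there are two regimes. When $N\ge(N/M)^{J-1}$, the cost is that of learning $N^2$ covariance entries through moments of degree $2J$. Under stronger compression, a few parameters visible only in degree $4J-2$ dominate the cost.
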